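# Limits of Template-based LTL Witnesses on Linear Loops: Bounded Liveness and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LTL property can be proved by ranking the product of a program with a Büchi automaton. We study what richer templates and other automata can add to this method when the program is a branch-free linear loop with a fixed initial state. We first show that, in every dimension, ranks definable in an o-minimal structure only certify runs that accept with bounded gaps. Consequently, semialgebraic witnesses prove exactly the formulas that finite predicate abstraction proves. Moreover, a true recurrence property of a three-variable integer loop admits no o-minimal ranks for any automaton. We then consider the formula $\mathsf{GF}(x\ge0)$ on expanding planar spirals and bound the number of automaton states needed by polynomial ranks of unrestricted degree. This number can be exponential in the bit size of the loop. Up to an additive constant, it is at least half the number needed by linear ranks, and the factor two is optimal.

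## 1 Introduction

***Büchi Ranking Functions.*** Chatterjee, Goharshady, Goharshady, Karrabi and Žikelić [1] translate an LTL formula into a Büchi automaton and attach a ranking function to each location of the product with the program. With arbitrary real-valued ranks, these witnesses are sound and complete. Their algorithm searches for polynomial ranks, and its guarantee is conditional on such ranks existing. When the search fails, one can raise the degree, use a richer template, strengthen the invariants, or choose another automaton for the formula. We establish how much these remedies can achieve on linear loops.

***Linear Loops.*** We consider programs of the form
$$v:=v_0;\quad \textbf{while true do } v:=Av.$$
They are among the simplest polynomial programs, so an obstruction found here affects every method for the larger class. Our negative results allow arbitrary invariants, including the exact set of reachable states. They do not depend on how the constraints are solved.

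***Our Contributions.*** We prove three groups of results for such loops.

- **Bounded liveness.** If the ranks are definable in an o-minimal structure, the certified run visits accepting states with bounded gaps (Theorem 1). This covers polynomials, piecewise rational functions, exponentials and lexicographic combinations of these. We give an integer loop and a true formula $\mathsf{GF}\,p$ on which all four remedies fail together.
- **Exact power.** When the automaton may be chosen freely, witnesses with semialgebraic ranks and invariants prove the same LTL formulas as finite predicate abstraction (Theorem 2). For $\mathsf{GF}\,p$, such a witness exists exactly when $p$ holds with positive density (Corollary 1).
- **Degree versus states.** For $\mathsf{GF}(x\ge0)$ on expanding planar spirals, unrestricted degree saves at most a factor of two in automaton size over linear templates, up to an additive constant. This factor is attained asymptotically (Theorem 3, Corollary 2). The loop $(x,y):=(nx-y,\,x+ny)$ needs $(1+o(1))\pi n$ states whatever the degree. Deterministic automata that read only the proposition $x\ge0$ can need exponentially more states than unrestricted ones (Theorem 4).

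***Related Works on Linear Loops.*** The closest work to our first two results is by Almagor, Chistikov, Ouaknine and Worrell [2], who characterize the safety properties provable by o-minimal invariants. We use their trajectory cones and their idea of enlarging a cone to a semialgebraic invariant. Karimov [3] studies limits of definable families along linear loops, and Lemma 2 is in that spirit. These works do not treat ranking functions. Our main new tool is Lemma 4, which shows that descending chains of a definable well-founded relation are sparse along a run. Densities of positivity sets were studied in [4,5], and our example uses a shrinking target of the kind found in [6].

***Related Works on Lower Bounds.*** Ben-Amram and Genaim [7] bound the depth of multiphase-linear ranking functions from below. Slow planar rotations make this depth exponential in the bit size [8]. Karimov, Ouaknine and Worrell [9] obtain an exponential bound on the number of pieces in their rankings by quotients of affine functions. These bounds concern components of degree one. For Lyapunov functions, [10,11] bound the degree, or the number of pieces of a fixed degree. Our bounds hold for all degrees at once and give the leading constant on the families of Table 1. The analytic step adapts the classical harmonic-measure proof of Kolmogorov's weak-type inequality; see [12,13] for sharp inequalities of this kind.

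***Related Works on LTL Verification.*** Predicate abstraction [14] is incomplete for liveness in general, and adding ranking functions is the standard repair [15]. Theorem 2 shows that semialgebraic ranks add no proving power on a linear loop with a fixed initial state. Acceptance with bounded gaps is a form of promptness [16].

## 2 Linear Loops, Büchi Automata and Witnesses

***Loops and Formulas.*** A *linear loop* is a pair $(A,v_0)$ with $A\in\mathbb R^{d\times d}$ and $v_0\in\mathbb R^d$. Its run is $v_n=A^nv_0$. Affine updates are included by adding a constant coordinate. Let $\mathrm{AP}$ be a finite set of polynomial inequalities, and let $\ell(v)\subseteq\mathrm{AP}$ be the set of those true at $v$.

***Automata.*** An *automaton for $\varphi$* is a nondeterministic Büchi automaton $N=(Q,2^{\mathrm{AP}},\delta,q_0,F)$ that accepts exactly the models of $\varphi$. Unless stated otherwise, $\mathrm{AP}$ may contain propositions that do not occur in $\varphi$. The successors of $(q,v)$ in the product are the pairs $(q',Av)$ with $q'\in\delta(q,\ell(v))$.

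**Definition 1 (Witness).** A witness for $\varphi$ consists of an automaton for $\varphi$, a *support* $W\subseteq Q\times\mathbb R^d$ containing $(q_0,v_0)$, and *ranks* $f_q:\mathbb R^d\to\mathbb R$. Every $(q,v)\in W$ must satisfy $f_q(v)\ge0$ and have a successor $(q',Av)\in W$ such that
$$q\in F\quad\text{or}\quad f_{q'}(Av)\le f_q(v)-1.\tag{1}$$

A path in $W$ whose steps satisfy (1) is *ranked*. Every state of $W$ starts an infinite ranked path, and every such path visits $F$ infinitely often. An infinite ranked path from $(q_0,v_0)$ is a *certified run*.

***Remark.*** An existential Büchi ranking function (EBRF) of [1] gives a witness for some initial state: take as support the reachable states of non-negative rank. A universal one (UBRF) gives a witness for every initial state. Our negative results therefore apply to both. Conversely, setting the ranks to $-1$ outside $W$ gives an EBRF, once missing transitions are sent to a rejecting sink.

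***Tame Ranks.*** An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. Real parameters are allowed. We call the ranks *tame* if they are all definable in one such structure. Every o-minimal expansion of the real field remains o-minimal when $\exp$ is added [18], so we assume that $\exp$ is definable.

**Lemma 1 (Repeated States).** Let $(q_n,v_n)$ be a certified run of a witness for $\mathsf{GF}\,p$. Suppose that $i<j$, that $q_i=q_j=q$, and that $p$ fails at $v_i,\dots,v_{j-1}$. Then $q\notin F$ and $0\le f_q(v_j)\le f_q(v_i)-1$.

*Proof.* If one of $q_i,\dots,q_{j-1}$ were accepting, repeating this segment forever would give an accepted word that violates $\mathsf{GF}\,p$. So the rank drops at each of these steps. ∎

A *block* is a maximal interval of positions at which $p$ fails.

## 3 The Power of Tame Witnesses

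A rank can be unbounded along the run, so it appears able to certify longer and longer waits. On a linear loop this never happens.

**Theorem 1 (Bounded Liveness, Proof in Appendix B).** Consider a linear loop and a witness with tame ranks, for any formula and with any support. There is an $L$ such that every certified run visits $F$ in every interval of $L$ consecutive positions.

The same holds if the decrease in (1) is replaced by descent in a definable transitive relation on $Q\times\mathbb R^d$ that has no infinite descending sequence.

Intuitively, a state consists of a scale and a phase, and the phase rotates in a compact group. At large scales, a tame rank compares states by an order on their phases. A long wait would force the phases to descend in this order at a positive fraction of the steps. Equidistribution rules this out.

***Predicate Abstraction.*** A *predicate abstraction* is a finite partition of $\mathbb R^d$ into semialgebraic cells on which $\ell$ is constant. It has an edge $C\to C'$ whenever $AC\cap C'\ne\emptyset$. It *proves* $\varphi$ if the label sequence of every infinite path from the cell of $v_0$ satisfies $\varphi$.

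**Theorem 2 (Exact Power, Proof in Appendix C).** For a linear loop and an LTL formula $\varphi$, the following are equivalent.

1. There is a witness for $\varphi$ with semialgebraic ranks and support.
2. Some predicate abstraction proves $\varphi$.
3. There is a witness for $\varphi$ with semialgebraic support in which all ranks are zero.

**Corollary 1 (Recurrence, Proof in Appendix D).** For a linear loop and a polynomial inequality $p$ of the form $P\ge0$, the following are equivalent.

1. There is a witness for $\mathsf{GF}\,p$ with tame ranks.
2. The set $\{n: v_n\models p\}$ has positive upper density.
3. There is a witness for $\mathsf{GF}\,p$ with a deterministic automaton, semialgebraic support and constant ranks.

These conditions are decidable when $A$, $v_0$ and $P$ are rational.

***Example.*** Start at $(x,y,k)=(1,0,0)$ and consider
$$(x,y,k):=(2x-y,\;x+2y,\;k+1),\qquad p:\ 16x^2-k^2y^2\ge0.$$
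After $n$ steps, $x+iy=(2+i)^n$. Put $\alpha=\arg(2+i)$. The number $e^{2i\alpha}=(3+4i)/5$ is not a root of unity, so $\alpha/\pi$ is irrational. For $n\ge1$, the proposition $p$ holds exactly when $|\tan n\alpha|\le4/n$. These positions have density zero by equidistribution.

On the other hand, every continued-fraction denominator $n\ge4$ of $\alpha/\pi$ satisfies $|\tan n\alpha|\le\tan(\pi/n)\le4/n$. Hence **$\mathsf{GF}\,p$ is true, but no automaton and no support admit tame ranks for it.**

The failure is not caused by fast growth of the waiting time. The denominators begin $1,6,\dots$, and if $n'\le n<n''$ are consecutive ones, then
$$1\le|\operatorname{Im}(2+i)^{n'}|\le5^{n/2}\pi/n''.$$
So the wait from step $n$ is at most $\pi(|x|+|y|)$.

***Remark.*** Both restrictions on the program matter. With one branch, a program can repeatedly count down from larger and larger values, and a linear rank then certifies unbounded gaps. With all $x\ge0$ as initial states, the loop $x:=x-1$ has a linear UBRF for $\mathsf F(x<0)$, although no finite abstraction proves this formula.

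## 4 Degree versus Automaton Size

By Corollary 1, a large enough automaton makes constant ranks sufficient whenever $\mathsf{GF}\,p$ has tame ranks at all. We now ask how many states a higher degree can save. We use $\mathsf{GF}(x\ge0)$, the recurrence specification in the experiments of [1]. This formula has a two-state automaton.

***Spirals.*** Let $\lambda=\rho e^{i\alpha}$ have rational real and imaginary parts, with $\rho>1$ and $0<\alpha<\pi/4$. The *spiral* of $\lambda$ is the loop $z:=\lambda z$ on $z=x+iy$, started at $z_0=1$. The only roots of unity in $\mathbb Q(i)$ are $\pm1,\pm i$, so $\alpha/\pi$ is irrational.

Let $m_D(\lambda)$ be the least number of automaton states in a witness for $\mathsf{GF}(x\ge0)$ whose ranks are polynomials of degree at most $D$. For $D=\infty$ the degree is unrestricted. Put
$$\beta_0=0,\qquad \beta_1=\arg(\lambda-1),\qquad \beta_\infty=2\arg(\log\lambda)=2\arctan\frac{\alpha}{\ln\rho}.$$

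**Theorem 3 (State Bounds, Proof in Appendices E and F).** For every spiral and every $D\in\{0,1,\infty\}$,
$$\frac{\pi}{\alpha+\beta_D}\ \le\ m_D(\lambda)\ \le\ \frac{\pi}{\max(\alpha,\beta_D)}+2.$$

The lower bound allows any support and any additional propositions. The upper bound uses a deterministic automaton with additional linear propositions. Its support is an inductive invariant given by at most three polynomial inequalities per state, so it fits the format of [1].

**Corollary 2 (Factor of Two).** Every spiral satisfies $m_1(\lambda)\le2\,m_\infty(\lambda)+2$. The factor $2$ cannot be reduced, whatever the additive constant.

*Proof.* We have $\lambda-1=\log\lambda\cdot\int_0^1\lambda^s\,ds$. Pairing $s$ with $1-s$ and using $\rho>1$ shows that the argument of the integral lies in $[\alpha/2,\alpha]$. Hence $2\beta_1\ge\alpha+\beta_\infty$, and Theorem 3 gives the inequality.

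For $\lambda=1+(b^2+i)2^{-b}$ and $b\to\infty$, we have $\alpha\sim2^{-b}$, $\beta_1\sim b^{-2}$ and $\beta_\infty\sim2b^{-2}$. Thus $m_1\sim\pi b^2$ and $m_\infty\sim\pi b^2/2$. ∎

***Deterministic Automata.*** The universal witnesses of [1] use a deterministic automaton. Let $m_{\det}(\lambda)$ be defined like $m_\infty(\lambda)$, but for deterministic automata that read only the proposition $x\ge0$.

**Theorem 4 (Deterministic State Bounds, Proof in Appendix G).** For every spiral,
$$\frac\pi\alpha-\frac{6\ln(\pi/\alpha)}{\ln\rho}\ \le\ m_{\det}(\lambda)\ \le\ \frac\pi\alpha+3.$$
The upper bound is achieved with constant ranks.

| $\lambda$ | $m_0$ | $m_1$ | $m_\infty$ | $m_{\det}$ |
|---|---|---|---|---|
| $n+i$ | $\pi n$ | $\pi n$ | $\pi n$ | $\pi n$ |
| $1+(b^2+i)2^{-b}$ | $\pi2^b$ | $\pi b^2$ | $\pi b^2/2$ | $\pi2^b$ |

*Table 1. Consequences of Theorems 3 and 4. Each entry is exact up to a factor $1+o(1)$ as $n\to\infty$ or $b\to\infty$.*

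The first row is a two-variable integer loop with $O(\log n)$ bits. Any method that attaches one polynomial to each automaton state needs exponentially many polynomials on this loop, even if it chooses the automaton after seeing the program.

***Remark.*** The lower bounds of Theorem 3 also hold for piecewise polynomial ranks, with arbitrary sets as pieces, if one counts pieces in total instead of states. The proof is unchanged after replacing states by pairs of a state and a piece.

## 5 Conclusion

On a linear loop with a fixed initial state, tame ranks certify only bounded liveness, and semialgebraic witnesses have exactly the power of predicate abstraction. For $\mathsf{GF}(x\ge0)$ on spirals, unrestricted degree is asymptotically worth at most a factor of two over linear templates. We leave open whether the conditions of Theorem 2 are decidable for arbitrary LTL formulas. We also leave open the leading constant of $m_\infty$ when $\alpha$ and $\beta_\infty$ are comparable.

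## A Closed Forms and Trajectory Cones

Write the distinct non-zero eigenvalues of $A$ as $\lambda_j=\rho_j\gamma_j$ for $1\le j\le r$, with $\rho_j>0$ and $|\gamma_j|=1$. The Jordan form gives vector-valued polynomials $P_j$ with
$$v_n=\sum_j\lambda_j^nP_j(n)\quad(n\ge d),\qquad AP_j(t)=\lambda_jP_j(t+1).$$
In Appendices A–D, $\rho$ and $\gamma$ denote these tuples, and products of tuples are taken coordinatewise.

The closure $\mathbb G$ of $\{\gamma^n:n\ge0\}$ is a closed subgroup of a torus. It is therefore a compact manifold defined by finitely many monomial equations. Let $\mu$ be its Haar probability measure. For continuous $h$, Weyl's theorem gives
$$\frac1K\sum_{i<K}h(\gamma^iz)\longrightarrow\int h\,d\mu\qquad\text{uniformly in }z\in\mathbb G.\tag{2}$$
In particular, let $Z$ be a closed null set and $\eta>0$. Applying (2) to a bump function gives an open $U\supseteq Z$ that contains at most an $\eta$ fraction of every sufficiently long orbit segment.

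Define
$$\Psi(t,u,z)=\operatorname{Re}\sum_ju_jz_jP_j(t),\qquad \Phi(t,z)=\Psi(t,\rho^t,z).$$
The map $\Psi$ is polynomial and $\Phi$ is definable. We have $A\Psi(t,u,z)=\Psi(t+1,\rho u,\gamma z)$, and $v_n=\Phi(n,\gamma^n)$ for $n\ge d$. The *cone*
$$\mathcal C_\tau=\{\Phi(t,z):t\ge\tau,\ z\in\mathbb G\}$$
is thus mapped into itself by $A$ and contains $v_n$ for all large $n$.

We use two standard consequences of cell decomposition [17]. A definable function on a definable set is continuous outside a definable subset of smaller dimension. Taking closures preserves dimension.

**Lemma 2 (Stabilization).** Let $M$ be $\mathbb G$ or $\mathbb G^2$, and let $(X_t)_{t\ge0}$ be a definable family of subsets of $M$. Let its *limit* $X$ be the definable set of points that lie in $X_t$ for all large $t$. There is a closed null set $Z$ such that:

- both $X\setminus Z$ and $M\setminus(X\cup Z)$ are open;
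- for every compact $C\subseteq M\setminus Z$, we have $X_t\cap C=X\cap C$ for all large $t$.

*Proof.* By o-minimality, the truth value of $z\in X_t$ is eventually constant in $t$. Let $T(z)$ be the infimum of the $t_0\ge0$ after which it is constant. Both $T$ and the indicator of $X$ are definable. They are therefore continuous outside a closed definable set $Z$ of smaller dimension, which is null. Continuity of the indicator gives the first claim. Boundedness of $T$ on $C$ gives the second. ∎

**Lemma 3 (Semialgebraic Invariants, cf. [2]).** If a semialgebraic set $Y$ is disjoint from $\mathcal C_\tau$, then there is a semialgebraic $J$ with $AJ\subseteq J$ and $J\cap Y=\emptyset$ that contains $v_n$ for all large $n$.

*Proof.* The set
$$V=\{(t,u):\Psi(t,u,z)\notin Y\text{ for all }z\in\mathbb G\}$$
is semialgebraic and contains $(t,\rho^t)$ for $t\ge\tau$. It is defined by the signs of finitely many polynomials, say of degree at most $D$. For $a\in\mathbb N^r$, write $u^a=\prod_ju_j^{a_j}$.

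Let $U_n$ consist of the pairs $(t,u)$ with $t\ge n$ and all $u_j>0$ such that, for all $a,b$ of total degree at most $D$,
$$\rho^a=\rho^b\ \Rightarrow\ u^a=u^b,\qquad\qquad \rho^a>\rho^b\ \Rightarrow\ u^a\ge t^{D+1}u^b.$$
For large $n$, this set contains $(n,\rho^n)$. It is also closed under $(t,u)\mapsto(t+1,\rho u)$, because each ratio $\rho^a/\rho^b>1$ eventually exceeds $(1+1/n)^{D+1}$.

On $U_n$, each defining polynomial of $V$ equals a sum $\sum_ac_a(t)u^a$ in which the values $\rho^a$ are distinct and $\deg c_a\le D$. Either all $c_a$ vanish, or the non-zero term with the largest $\rho^a$ exceeds the others by a factor $\Omega(t)$. So for large $n$, each of these polynomials has constant sign on $U_n$. Since $(n,\rho^n)\in V$, we get $U_n\subseteq V$. Take $J=\Psi(U_n\times\mathbb G)$. ∎

## B Proof of Theorem 1

Let $\succ$ be a relation on $\mathbb R^d$. A set $S\subseteq\mathbb N$ is a *chain from $v$* if $A^iv\succ A^jv$ for all $i<j$ in $S$.

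**Lemma 4 (Chains Are Sparse).** Let $\succ$ be definable and have no infinite descending sequence. For every $\varepsilon>0$, there are $L$ and $\tau$ such that every chain $S\subseteq[0,L)$ from a point of $\mathcal C_\tau$ has fewer than $\varepsilon L$ elements.

*Proof.* For real $s,t\ge0$, put
$$E_{s,t}=\{(z,w)\in\mathbb G^2:\Phi(t,z)\succ\Phi(t+s,w)\}.$$
Let $E_s$ be the limit of $E_{s,t}$ as $t\to\infty$, in the sense of Lemma 2. The family $(E_s)$ is definable. Let $E$ be its limit as $s\to\infty$.

*Step 1: $E$ never contains both $(z,w)$ and $(w,z)$.* Otherwise both pairs lie in some $E_s$, and hence in $E_{s,t}$ for all $t$ beyond some $t_0$. For such $t$,
$$\Phi(t,z)\succ\Phi(t+s,w)\succ\Phi(t+2s,z)\succ\cdots$$
is an infinite descending sequence.

*Step 2: Removing the scale.* Suppose the lemma fails for $\varepsilon$. We claim that for every $K$ there are $z_K\in\mathbb G$ and $S_K\subseteq[0,K)$ with $|S_K|\ge\varepsilon K/2$ and
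$$(\gamma^iz_K,\gamma^jz_K)\in E_{j-i}\qquad\text{for all }i<j\text{ in }S_K.\tag{3}$$

For each integer $1\le s<K$, apply Lemma 2 to the family $\{z:(z,\gamma^sz)\in E_{s,t}\}$. Let $Z$ be the union of the exceptional sets. By (2), there are an open $U\supseteq Z$ and a multiple $L$ of $K$ such that every orbit segment of length $L$ visits $U$ at most $\varepsilon L/2$ times. Choose $\tau$ so that all these families agree with their limits on the compact set $\mathbb G\setminus U$ for $t\ge\tau$.

By assumption, some $\Phi(t,z)$ with $t\ge\tau$ has a chain of at least $\varepsilon L$ elements in $[0,L)$. Delete the indices $i$ with $\gamma^iz\in U$, and split $[0,L)$ into intervals of length $K$. One interval retains at least $\varepsilon K/2$ indices. For retained $i<j$ in it, the pair $(\gamma^iz,\gamma^jz)$ lies in $E_{j-i,\,t+i}$, and therefore in $E_{j-i}$. Shifting this interval to $[0,K)$ proves the claim.

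*Step 3: Passing to measures.* Fix an integer $b>2/\varepsilon$ and take $K=bk$. For $0\le a<b$, let $\nu_{a,k}$ put mass $1/k$ at $\gamma^iz_K$ for each $i\in S_K\cap[ak,(a+1)k)$. Along a subsequence of $k\to\infty$, each $\nu_{a,k}$ converges weakly to a measure $\nu_a$.

By (2), $\nu_a\le\mu$, so $\nu_a$ has a density $h_a$ with values in $[0,1]$. Moreover,
$$\sum_a\mu\{h_a>0\}\ \ge\ \sum_a\nu_a(\mathbb G)\ \ge\ b\varepsilon/2\ >\ 1.$$
Hence there are $a<a'$ for which $B=\{h_a>0\}\cap\{h_{a'}>0\}$ has positive measure.

Apply Lemma 2 to $(E_s)$, with exceptional set $Z'$, and let $O$ be the open set $\mathbb G^2\setminus(E\cup Z')$. Let $\psi:\mathbb G^2\to[0,1]$ be continuous with compact support in $O$. This support misses $E_s$ for all $s$ beyond some $s_0$. By (3), only pairs with $0<j-i\le s_0$ contribute to the following integral, so
$$\int\psi\,d(\nu_{a,k}\otimes\nu_{a',k})\le s_0k/k^2\longrightarrow0.$$
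Thus $(\nu_a\otimes\nu_{a'})(O)=0$, and almost every pair in $B\times B$ lies in $E$. The same then holds for the reversed pairs, contradicting Step 1. ∎

*Proof of Theorem 1.* Define $v\succ_qv'$ by $0\le f_q(v')\le f_q(v)-1$. For a general well-founded relation, define it by descent from $(q,v)$ to $(q,v')$. Apply Lemma 4 to each $\succ_q$ with $\varepsilon=1/|Q|$. Since cones are invariant, we may use the largest $\tau$ and a common multiple $L$ of the lengths.

On a ranked path that avoids $F$, the positions with state $q$ form a chain for $\succ_q$. Suppose such a path has $L$ states and starts in $Q\times\mathcal C_\tau$. Then each $q$ occurs fewer than $L/|Q|$ times, which is impossible. We have shown:

> $(\star)$ Every ranked path with $L$ states that starts in $Q\times\mathcal C_\tau$ visits $F$.

The run stays in $\mathcal C_\tau$ from position $\max(d,\lceil\tau\rceil)$ on. Increasing $L$ by this number proves the theorem. ∎

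## C Proof of Theorem 2

*(1) implies (2).* For $(q,v)\in W$, let $g_q(v)$ be the least number of steps in a ranked path from $(q,v)$ to an accepting state. It is finite, and each condition $g_q(v)\le k$ is semialgebraic. By $(\star)$, the semialgebraic set
$$Y=\{v:(q,v)\in W\text{ and }g_q(v)\ge L\text{ for some }q\}$$
misses $\mathcal C_\tau$. Take $J$ from Lemma 3 and add to it the finitely many missing points of the run. Then $J$ is still invariant, and $g$ is bounded on $W'=W\cap(Q\times J)$.

Set $g=-1$ outside $W'$. The support $W'$ and the ranks $g_q$ form a witness, because a non-accepting state can follow a shortest ranked path to $F$. These ranks are semialgebraic and take finitely many values.

Partition $\mathbb R^d$ by the values of $\ell$ and of all $g_q$. Let $C_0,C_1,\dots$ be an abstract path with $v_0\in C_0$. Suppose $q_n$ has been chosen with $g_{q_n}\ge0$ on $C_n$. Pick $v\in C_n$ with $Av\in C_{n+1}$, and let $q_{n+1}$ be the state supplied by the new witness at $(q_n,v)$.

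This builds a run of the automaton on the labels of the path. The numbers $g_{q_n}(C_n)$ are non-negative and drop by at least one at every non-accepting state. So the run is accepting.

*(2) implies (3).* View the abstraction as an automaton whose states are the cells, all accepting, with each edge $C\to C'$ labeled by $\ell(C)$. From the cell of $v_0$, it accepts only models of $\varphi$. Take its union with any automaton for $\varphi$, using a fresh accepting initial state $q_0$ that is never re-entered. The union is an automaton for $\varphi$. The support $\{(q_0,v_0)\}\cup\{(C,v):v\in C\}$ with zero ranks is a witness.

*(3) implies (1)* is immediate. ∎

## D Proof of Corollary 1

*(1) implies (2).* By Lemma 1, no accepting state occurs twice in a block. By Theorem 1, blocks therefore have bounded length, and $p$ holds with positive lower density.

*(2) implies (3).* Apply Lemma 2 to $X_t=\{z:\Phi(t,z)\models p\}$. Suppose $X\subseteq Z$. For every open $U\supseteq Z$, all late positions $n$ satisfying $p$ would then have $\gamma^n\in U$. By (2) these positions would have density zero.

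So the open set $X\setminus Z$ is non-empty. It contains a compact set with non-empty interior, which lies in $X_t$ for all $t$ from some $\tau$ on. By (2), there is a $K$ such that every orbit segment of length $K$ meets this set. Hence $\mathcal C_\tau$ misses
$$Y=\{v:p\text{ fails at all of }v,Av,\dots,A^{K-1}v\}.$$
Take $J$ from Lemma 3 and add the missing points of the run. Increase $K$ so that $J\cap Y=\emptyset$ still holds.

The *counter automaton* has states $0,\dots,K$, with $0$ initial and the only accepting state. It moves to $0$ on $p$, and from $j$ to $\min(j+1,K)$ on $\neg p$. It accepts exactly $\mathsf{GF}\,p$.

Let $W$ contain $(j,v)$ when $j<K$, $v\in J$, and $p$ holds at one of $v,\dots,A^{K-1-j}v$. With $f_0=0$ and $f_j=K-j$ for $j\ge1$, this is a witness.

*(3) implies (1)* is immediate.

*Decidability.* The positivity set of a rational linear recurrence sequence has a density [4], and it is decidable whether this density equals $1$ [5, Theorem 1.3]. Condition 2 fails exactly when it equals $1$ for the sequence $(-P(v_n))_{n\ge d}$. ∎

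## E Lower Bounds in Theorem 3

From now on, $p$ is $x\ge0$, $z_n=\lambda^n$ and $\kappa=(\ln\rho)/\alpha$. A *form* is a non-zero real homogeneous polynomial in $x,y$. For a form $h$ of positive degree, let $\Delta(h)$ be the Lebesgue measure of
$$\{\theta\in[\pi/2,3\pi/2]:\ |h(\lambda e^{i\theta})|\le|h(e^{i\theta})|\}.$$

**Lemma 5 (Counting Descents).** Consider a witness for $\mathsf{GF}\,p$ with $m$ states and polynomial ranks. Let $\beta\ge0$, and suppose $\Delta(h)\le\beta$ for the leading form $h$ of every non-constant rank. Then $m\ge\pi/(\alpha+\beta)$.

*Proof.* Call $n$ a *$q$-descent* if $p$ fails at $z_n$ and $|f_q(z_{n+1})|<|f_q(z_n)|$. A constant rank has no descents.

If $f_q$ has degree $D\ge1$ and leading form $h$, then $f_q(z_n)=\rho^{Dn}(h(e^{in\alpha})+o(1))$. So for each $\eta>0$, the angles of all late $q$-descents lie in the closed set
$$\{\theta\in[\pi/2,3\pi/2]:|h(\lambda e^{i\theta})|\le|h(e^{i\theta})|+\eta\}.$$
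By equidistribution, and letting $\eta\to0$, the $q$-descents have upper density at most $\beta/2\pi$.

Fix a certified run. By Lemma 1, a $q$-descent lies between any two consecutive visits to $q$ in one block. So the length of a block is at most $m$ plus the number of descents in it, summed over all $q$. The positions inside blocks have density $1/2$, and the first positions of blocks have density $\alpha/2\pi$. Therefore
$$\frac12\le m\cdot\frac{\alpha}{2\pi}+m\cdot\frac{\beta}{2\pi}.\qquad∎$$

Taking $\beta=0$ settles $D=0$.

For $D=1$, write a linear form as $h(z)=\operatorname{Im}(cz)$. Then
$$h(\lambda z)^2-h(z)^2=\operatorname{Im}\big(c(\lambda-1)z\big)\cdot\operatorname{Im}\big(c(\lambda+1)z\big).$$
Hence $\Delta(h)=\arg(\lambda-1)-\arg(\lambda+1)\le\beta_1$, which settles this case.

For arbitrary degree we use a factorization. If $h$ is a form of degree $D$, then $e^{iD\theta}h(e^{i\theta})$ is a polynomial of degree at most $D$ in $w=e^{2i\theta}$. On the unit circle, a factor $|w-w_0|$ equals $|1-\bar w_0w|$. It also equals $|w_0||1-w/w_0|$ when $w_0\neq0$. Use the first expression when $|w_0|\le1$ and the second otherwise, and pad with factors equal to $1$. This gives
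$$|h(e^{i\theta})|=c\prod_{j=1}^D|1-a_je^{2i\theta}|,\qquad c>0,\quad|a_j|\le1.\tag{4}$$

**Lemma 6 (Degree-free Descent Bound).** Every form $h$ of degree $D\ge1$ satisfies $\Delta(h)\le\beta_\infty$.

*Proof.* For $|w|<1$, put
$$H(w)=\frac1{D\alpha}\sum_{j=1}^D\int_0^\alpha\frac{1+a_je^{2is}w}{1-a_je^{2is}w}\,ds.$$
This function is holomorphic, with $\operatorname{Re}H>0$ and $H(0)=1$. Integration gives
$$H(w)=1+\frac{i}{D\alpha}\sum_j\Big(\log(1-a_je^{2i\alpha}w)-\log(1-a_jw)\Big).$$
So $H$ extends continuously to all but finitely many points of the circle. At these points, (4) gives
$$\operatorname{Im}H(e^{2i\theta})+\kappa=\frac1{D\alpha}\ln\frac{|h(\lambda e^{i\theta})|}{|h(e^{i\theta})|}.\tag{5}$$

The function $u=1-\frac2\pi\arg(H+i\kappa)$ is positive and harmonic in the disc, and
$$u(0)=1-\tfrac2\pi\arctan\kappa=\beta_\infty/\pi.$$
Near every boundary point where (5) is negative, we have $u>1$. By Fatou's lemma and the mean value property, such points form at most a fraction $\beta_\infty/\pi$ of the circle. As $\theta$ traverses $[\pi/2,3\pi/2]$, the point $e^{2i\theta}$ traverses the circle once. So strict descent occurs on a set of measure at most $\beta_\infty$.

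Finally, $h(\lambda e^{i\theta})^2-h(e^{i\theta})^2$ is a trigonometric polynomial with positive mean. Equality therefore occurs at only finitely many angles. ∎

Lemmas 5 and 6 give the lower bound for $D=\infty$.

## F Upper Bounds in Theorem 3

Let $0<\omega<\pi$. A form $h$ is *good for $\omega$* if there is a closed sector $\Sigma$ of angle $\omega$, with the origin removed, such that $h>0$ on $\Sigma$ and $h(\lambda z)<h(z)$ whenever $z,\lambda z\in\Sigma$.

**Lemma 7 (From Sectors to Witnesses).** If a form of degree $D$ is good for $\pi/k$, then $m_D\le k+1$.

*Proof.* Divide the angles $[\pi/2+\alpha,\,3\pi/2+\alpha]$ into consecutive closed sectors $\Sigma_1,\dots,\Sigma_k$ of equal angle. If $p$ fails at $z$, then $\lambda z$ lies in some $\Sigma_{j'}$. If also $z\in\Sigma_j$, then $j'\ge j$.

Add to $\mathrm{AP}$ the linear inequalities defining the sectors $\lambda^{-1}\Sigma_j$. The automaton has states $0,\dots,k$, with $0$ initial and the only accepting state. On $p$, it moves to $0$. On $\neg p$, it moves to the least $j'$ for which the letter asserts $\lambda z\in\Sigma_{j'}$, or to $1$ if there is none. It is deterministic and accepts exactly $\mathsf{GF}\,p$.

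The support requires $|z|\ge1$ in every state, and $z\in\Sigma_j$ in state $j\ge1$. It is inductive.

Let $h_j$ be the good form rotated onto $\Sigma_j$. By compactness and homogeneity, there is a $c\in(0,1)$ such that on $\Sigma_j$
$$c|z|^D\le h_j(z)\le|z|^D/c,$$
and $h_j(z)-h_j(\lambda z)\ge c|z|^D$ whenever $\lambda z\in\Sigma_j$ too. Put $f_0=0$ and $f_j=C_jh_j$, where
$$C_k=1/c,\qquad cC_j=1+C_{j+1}\rho^D/c.$$
The $C_j$ decrease with $j$. Since $|z|\ge1$, the rank drops by at least one on a step from $j\ge1$ to $j$, to a larger state, or to $0$. ∎

The constant $1$ is good for every $\omega<\alpha$, because $z$ and $\lambda z$ never lie in the same sector.

The form $-\operatorname{Im}z$ is good for every $\omega<\beta_1$. Indeed, for $\arg z\in(-\beta_1,0)$ it is positive, and it decreases in one step by $\operatorname{Im}((\lambda-1)z)>0$.

**Lemma 8 (Nearly Extremal Forms).** For every $0<\omega<\beta_\infty$, some form is good for $\omega$.

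*Proof.* Choose $\kappa'>\kappa$ with $\beta':=2\arctan(1/\kappa')>\omega$. Let $H$ map the unit disc conformally onto the quadrant
$$\{\zeta:\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta>-\kappa'\},$$
with $H(0)=1$. The map $(H+i\kappa')^2$ is a Möbius transformation, so $H$ extends continuously to two open arcs that it maps onto the two sides of the quadrant.

The bounded harmonic function $1-\frac2\pi\arg(H+i\kappa')$ equals $1$ on the arc of the horizontal side and $0$ on the other arc. Its value at the origin is $\beta'/\pi$, so the first arc has length $2\beta'$. Take a closed subarc $\Gamma$ of length $2\omega$. For some $r<1$ close to $1$, we have $\operatorname{Im}H(rw)<-\kappa$ on $\Gamma$.

By the Herglotz representation of functions with positive real part,
$$H(rw)=\int\frac{1+aw}{1-aw}\,d\nu(a)$$
for a probability measure $\nu$ on the circle $|a|=r$. The kernel is uniformly continuous for $|a|=r$ and $|w|=1$. Approximating $\nu$ by equal point masses gives $a_1,\dots,a_M$ such that
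$$H_M(w)=\frac1M\sum_j\frac{1+a_jw}{1-a_jw}$$
also satisfies $\operatorname{Im}H_M<-\kappa$ on $\Gamma$.

Put $h(z)=\prod_j|\bar z-a_jz|^2$. This is a positive definite form of degree $2M$. For $\theta=\arg z$, differentiation gives
$$\frac{d}{ds}\ln h(\lambda^sz)=2M\alpha\Big(\kappa+\operatorname{Im}H_M\big(e^{2i(\theta+s\alpha)}\big)\Big).$$
Let $\Sigma$ be a sector of angle $\omega$ whose angles are mapped onto $\Gamma$ by $\theta\mapsto e^{2i\theta}$. If $z,\lambda z\in\Sigma$, then $\lambda^sz\in\Sigma$ for $0\le s\le1$, since $\omega+\alpha<2\pi$. The derivative is then negative throughout, so $h(\lambda z)<h(z)$. ∎

To finish, let $\Omega=\max(\alpha,\beta_D)$, which is less than $\pi$. We have found a good form of the permitted degree for every $\omega<\Omega$. Lemma 7 with $k=\lfloor\pi/\Omega\rfloor+1$ gives $m_D\le\pi/\Omega+2$. ∎

## G Proof of Theorem 4

Put $k=\lfloor\pi/\alpha\rfloor$. Every block has length $k$ or $k+1$.

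*Upper bound.* No point of the plane violates $p$ for $k+2$ consecutive steps. Use the counter automaton of Appendix D with $K=k+2$ and $J=\mathbb R^2$.

*Lower bound.* Take a witness with polynomial ranks and a deterministic automaton over $\{p,\neg p\}$ with $m$ states. We may assume $m\le k$.

Every point of $[\pi/2,\pi/2+\alpha]$ is a subsequential limit of starting angles of blocks. For a state $q$, let $\Theta_q$ be the closed set of such limits over the blocks at whose first position the certified run is in $q$. Some $\Theta_q$ has measure at least $\alpha/m$.

On reading $(\neg p)^k$ from this $q$, the automaton enters a cycle of length $l$ after $s$ steps, where $s+l\le m$. Put $t=l\lfloor(k-s)/l\rfloor$. The automaton is in the same state $q'$ after $s$ steps and after $s+t\le k$ steps, and
$$t\ \ge\ k-s-l+1\ \ge\ k-m+1\ >\ \pi/\alpha-m.\tag{6}$$
For the first position $n$ of each such block, Lemma 1 gives
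$$0\le f_{q'}(z_{n+s+t})\le f_{q'}(z_{n+s})-1.$$
So $f_{q'}$ has degree $D\ge1$. Let $h$ be its leading form, factored as in (4). Divide by $\rho^{D(n+s)}$ and pass to the limit. For $\theta\in\Theta_q$, this gives
$$\rho^{Dt}\,|h(e^{i(\theta+(s+t)\alpha)})|\ \le\ \max_{|z|=1}|h(z)|\ \le\ c\,2^D.$$
Thus the function
$$R(w)=\prod_j|1-a_jw|^{-1/(2D)}$$
is at least $(\rho^t/2)^{1/2}$ on a fraction of the circle that is at least $\alpha/(\pi m)\ge(\alpha/\pi)^2$.

For $a\ne0$ we have $|1-aw|\ge|\sin\arg(aw)|$. Since $\sin u\ge2u/\pi$ on $[0,\pi/2]$, the mean of $|1-aw|^{-1/2}$ over the circle is at most $2$. This bound also holds for $a=0$. By the inequality of arithmetic and geometric means, the mean of $R$ is at most $2$. Therefore
$$(\alpha/\pi)^2(\rho^t/2)^{1/2}\le2.$$
Since $\pi/\alpha>4$, we obtain $\rho^t\le8(\pi/\alpha)^4\le(\pi/\alpha)^6$. Together with (6), this proves the lower bound. ∎
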